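# Path Diversity with Feedback: Performance Analysis and Sequential Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A block protected by a Maximum Distance Separable (MDS) code is divided among $L$ independent Gilbert–Elliott paths, each used once. Fashandi, Oveis Gharan and Khandani found the best exponent of the probability of irrecoverable loss when the division is fixed in advance. We ask how much is gained when the paths are used in turn and the sender learns the losses so far, while the block length stays the same. We work in their continuous model, with finitely many path types in fixed proportions, no bandwidth limits, and at least one type whose mean loss is below the coding overhead $\alpha$. If no type has mean loss exactly $\alpha$, feedback divides the loss probability by $\Theta(L^{(\kappa-1)/2})$. Here $\kappa$ is an explicit Kantorovich constant, which equals $1$ for identical paths and can be arbitrarily large. In this case $O(\log^2L)$ rounds achieve the full order of the gain, and a polynomial gain requires $\Omega(\log L)$ rounds. If some type has mean loss exactly $\alpha$, the gain is $\exp(\Theta(L^{1/3}))$, although such paths receive no packets in the asymptotically optimal fixed allocation.

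## I. Introduction

Spreading a coded block over independent paths protects it from a burst of losses on any one of them. Nguyen and Zakhor [2] studied how to divide the block between two paths. Fashandi, Oveis Gharan and Khandani [1] considered $L$ paths of $J$ types and found the allocation with the best loss exponent. It uses a path exactly when the mean loss of that path is below the coding overhead.

Reference [1] also proposes an allocation algorithm, built on a dynamic programming lower bound $\hat P_e$. The recursion for $\hat P_e$ chooses the number of packets for each type *after* conditioning on the losses of the previous types. It therefore describes a sender with $J$ rounds of feedback, and Theorem III of [1] says that these rounds do not improve the exponent. This suggests the question of the present paper: what can a sender gain if it hears back after every path and may choose the order of the paths?

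Later work on this allocation problem mostly keeps the allocation fixed in advance. Reference [3] optimizes the transmission schedule. References [4]–[6] study the corresponding problem for storage nodes. Reference [7] uses dynamic programming to adapt the lengths of retransmissions, with throughput as the objective. The closest results in spirit come from channel coding. Reference [8] shows that feedback leaves the order of the sub-exponential factor unchanged for symmetric channels at high rates. Reference [9] improves the second-order rate by switching between optimal inputs of different variances. For the present problem, we know of no estimate beyond the equality of exponents in [1].

We determine the order of the gain from feedback under the assumptions of Section II. Without feedback, the factor in front of the exponential has the Bahadur–Rao order $L^{-1/2}$ [10]. With feedback it becomes $L^{-\kappa/2}$, provided that no type lies exactly on the quality threshold of [1]. Unlike the gain in [9], this one needs no tie between optimal choices. It comes from recomputing the allocation while two particular types are interleaved. If a type does lie on the threshold, the factor becomes $\exp(-\Theta(L^{1/3}))$. Both results include converses for all feedback policies.

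Several ideas are borrowed. Bounding a value function by a one-step inequality is the method of gambling theory [11]. Repeatedly solving a static problem is a familiar policy in revenue management [12]. Harmonic sums of second-order corrections also appear in the online knapsack problem [13].

Section II gives the model, and Section III bounds the gain of any policy. Section IV presents the algorithm and the two theorems. Section V concludes, and the appendices contain the proofs.

## II. System Modeling and Formulation

### A. Path Model

An $[N,K]$ MDS code has overhead $\alpha=(N-K)/N\in(0,1)$. Path $i$ is used during a single window of length $T$, of which it spends a fraction $x_i$ in the bad state. The $x_i$ are independent. We adopt the continuous model of [1, Sec. IV]. Path $i$ carries a real share $\rho_i\ge0$ of the block, with $\sum_i\rho_i=1$, and an *irrecoverable loss* is the event
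$$\sum_i\rho_ix_i>\alpha .$$
No bandwidth limits are imposed.

There are $J$ types, with $\gamma_jL$ paths of type $j$. The overhead, the proportions $\gamma_j>0$ and the laws of the types stay fixed as $L$ grows. The only property of the Gilbert–Elliott channel that we use is that $x_i\in[0,1]$ and
$$\mathbb P\{x_i=0\}\ge p,\qquad \mathbb P\{x_i=1\}\ge p \tag{1}$$
for some $p>0$. This holds because a path can stay in either state for the whole window.

**Definition I.** Let $\pi_i=\mathbb E x_i$. A path, or its type, is *useful* if $\pi_i<\alpha$, *critical* if $\pi_i=\alpha$, and *useless* if $\pi_i>\alpha$.

We assume that at least one type is useful. The letters $c,C$ denote positive constants, independent of $L$, which may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Estimates in terms of $L$ are for all sufficiently large $L$.

### B. Sequential Rate Allocation Problem

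A *policy* works in rounds. In each round it selects some unused paths and their shares, based on the earlier rounds, and then observes their losses. The shares must total $1$. Let $P^{\rm fb}$ be the infimum of the loss probability over all policies, and let $P^0$ be the infimum over fixed allocations. The *gain* from feedback is $P^0/P^{\rm fb}$.

Every policy can be carried out one path at a time. Suppose that a share $q>0$ is still unsent and a share $\alpha-aq$ has been lost. We call $a$ the *residual overhead*. Sending $\rho<q$ on path $i$ changes it to
$$a'=a+t(a-x_i),\qquad t=\frac{\rho}{q-\rho}. \tag{2}$$
Likewise, a round on a set $G$ of paths gives $a'=a+\sum_{i\in G}t_i(a-x_i)$, where $t_i=\rho_i/(q-\sum_{k\in G}\rho_k)$. All choices $t_i\ge0$ are feasible.

The optimal loss probability with unused set $S$ therefore satisfies
$$V_S(a)=\min_{i\in S}\min\Big\{\mathbb P\{x_i>a\},\ \inf_{t\ge0}\mathbb E\,V_{S\setminus i}\big(a+t(a-x_i)\big)\Big\}. \tag{3}$$
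The first option sends everything that remains, and it is the only option if $|S|=1$. By induction, $V_S$ is nonincreasing and equals $1$ for $a<0$.

### C. Exponent Functions

Let $\Lambda_i(\theta)=\log\mathbb Ee^{\theta x_i}$. For $a<1$, define
$$u_i(a)=\max_{\theta\ge0}\{\theta a-\Lambda_i(\theta)\}.$$
Let $l_i(a)=u_i'(a)$ be the maximizer, and put $v_i(a)=\Lambda_i''(l_i(a))$. Both $u_i$ and $l_i$ vanish for $a\le\pi_i$. On $(\pi_i,1)$ they are smooth, with $\Lambda_i'(l_i(a))=a$ and $u_i''=1/v_i$.

The law of $x_i$ tilted by $e^{\theta x}$ has mean $\Lambda_i'(\theta)$ and variance $\Lambda_i''(\theta)$. Hence (1) gives
$$p^2e^{-\theta}\le\Lambda_i''(\theta)\le\tfrac14\quad(\theta\ge0),\qquad 4(a-\pi_i)_+\le l_i(a)\le\frac{\log(1/p)}{1-a}. \tag{4}$$
In particular, $l_i$ is Lipschitz on $(-\infty,b]$ for each $b<1$.

Write $U_S=\sum_{i\in S}u_i$ and
$$U=L\sum_j\gamma_ju_j(\alpha).$$
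Theorem II of [1] shows that the best exponent without feedback is $U/L$, attained by shares proportional to $l_i(\alpha)$. For a useful path, put
$$\lambda_i=l_i(\alpha),\qquad r_i=\lambda_iv_i(\alpha).$$

## III. Limits on the Gain from Feedback

The first lemma bounds the effect of one path, whatever share it receives. Its proof is in Appendix A.

**Lemma I.** Fix $b\in(0,1)$ and put $M=2\log(1/p)/(1-b)$. There are $\beta_0,C>0$, depending only on $p$ and $b$, with the following property. Let $a\in[0,b]$, $s>0$, $f\in\mathbb R$ and $0\le\beta\le\beta_0$. Suppose that $V:\mathbb R\to[0,1]$ is nonincreasing and
$$V(a+h/s)\ge e^{-f-h-\beta h^2/2}\qquad\text{for }|h|\le M.$$
Then, for every path $i$ and every $t\ge0$,
$$\mathbb E\,V\big(a+t(a-x_i)\big)\ge\exp\Big(-f-u_i(a)-\tfrac12\beta\,l_i(a)^2\big(v_i(a)+C\beta\big)\Big).$$

The last term is what the sender can gain beyond the static exponent. Adding up these terms gives the next lemma, which is proved in Appendix B.

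**Lemma II.** Fix $0<b'<b<1$. If $S$ contains at most $n$ paths with $\pi_i<b$, where $n\ge1$, then
$$V_S(a)\ge\exp\big(-U_S(a)-Cn^{1/3}\big)\qquad\text{for all }a\le b'.$$
The constant depends only on $b$, $b'$, $p$ and $J$.

**Remark I.** Thus even feedback after every path leaves the exponent unchanged. This stays true when all $L$ paths have different laws satisfying (1). Appendix B shows that in that case $P^{\rm fb}\ge\exp(-\sum_iu_i(\alpha)-CL^{2/3})$.

## IV. Performance Analysis of Sequential Rate Allocation

### A. Prescribed Orders

In this subsection and the next, we assume that no type is critical. Let $\omega$ be an order of the $L$ paths. Number its useful paths *backwards*, so that path $1$ is used last, and define
$$A_k=\sum_{i\le k}\lambda_i,\qquad B_k=\sum_{i\le k}\frac{\lambda_i}{r_i},\qquad \Gamma_n(\omega)=\frac12\sum_{k\le n}\lambda_kr_k\frac{B_k}{A_k^2}. \tag{5}$$
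Here $A_k$ and $B_k$ are the first two derivatives of $u_1+\dots+u_k$ at $\alpha$. Let $\Gamma(\omega)$ denote the sum over all useful paths.

The following algorithm has a parameter $\epsilon\in[0,\epsilon_0]$. The positive constants $\epsilon_0$, $\delta$ and $n_*$ are fixed in Appendix C.

1. Set $a\leftarrow\alpha$, and let $S$ be the set of useful paths.
2. Put $n=|S|$. Divide the unsent share among $S$ in proportion to $l_i(a)$.
3. If $n\le2n_*$ or $|a-\alpha|\ge\delta$, send all these shares and stop.
4. Otherwise send only the shares of the next $m=\max\{1,\lfloor\epsilon n\rfloor\}$ paths of $S$ in the order $\omega$. Observe their losses, update $a$ and $S$, and return to step 2.

For $\epsilon>0$, the algorithm uses $O(\epsilon^{-1}\log L)$ rounds.

**Lemma III.** Suppose that no type is critical.

1. Let $\mathcal O$ be any nonempty set of orders. Suppose that the sequence of paths used by a policy, which may be chosen adaptively, is always an initial segment of an order in $\mathcal O$. Then its loss probability is at least $c\exp(-U-\max_{\omega\in\mathcal O}\Gamma(\omega))$.
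2. The loss probability of the algorithm is at most $CL^{C\epsilon}\exp(-U-\Gamma(\omega))$.

The constants do not depend on $\mathcal O$, $\omega$ or $\epsilon$.

The proof is in Appendix C. Up to a constant factor, the lemma reduces the control problem to the deterministic problem of maximizing $\Gamma$.

### B. Optimal Order

Let $r_+$ and $r_-$ be the largest and smallest values of $r_j$ among the useful types. Define
$$\kappa=\frac{(r_++r_-)^2}{4r_+r_-}. \tag{6}$$
This is the constant in Kantorovich's inequality [14].

**Lemma IV.** We have $\max_\omega2\Gamma(\omega)=\kappa\log L+O(1)$. If $\omega$ consists of at most $Q$ runs, each made of paths of a single type, then $2\Gamma(\omega)\le\log L+CQ$.

Appendix D proves the lemma and constructs an order that attains the maximum up to $O(1)$. This order ends by interleaving the two extreme types so that their totals of $\lambda_i$ stay balanced.

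**Theorem I.** Consider the model of Section II, with at least one useful type and no critical type. Then
$$P^0\asymp L^{-1/2}e^{-U},\qquad P^{\rm fb}\asymp L^{-\kappa/2}e^{-U}.$$
Moreover:

1. The order of $P^{\rm fb}$ is achieved with $O(\log^2L)$ rounds.
2. For each fixed $\eta>0$, a loss probability $O(L^{-\kappa/2+\eta}e^{-U})$ is achieved with $O(\log L)$ rounds.
3. Every policy with at most $R$ rounds has loss probability at least $C^{-R}L^{-1/2}e^{-U}$, where $C$ is independent of $R$.

The proof is in Appendix E.

**Remark II.** The gain is bounded exactly when all useful types have the same $r_j$, as happens for identical paths. Otherwise it is polynomial. Since $r_j\to0$ as $\pi_j\uparrow\alpha$, a barely useful type combined with a better one can make $\kappa$ arbitrarily large.

For example, suppose that the state of a path does not change within a window, so that $x_i\in\{0,1\}$. Then
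$$r_j=\alpha(1-\alpha)\log\frac{\alpha(1-\pi_j)}{\pi_j(1-\alpha)}.$$
With $\alpha=0.1$, $\pi_1=0.001$ and $\pi_2=0.08$, we get $\kappa\approx5.3$. The gain then grows faster than $L^2$.

**Remark III.** In the continuous model, the bound $\hat P_e$ of [1] is the value of the best policy that serves one type per round, with equal shares within the type. By part 3 with $R=J$, feedback of this kind gains only a constant factor when no type is critical. The polynomial gain requires interleaving the types.

### C. Critical Paths

A critical path contributes nothing to $U$. It becomes useful, however, as soon as the residual overhead exceeds $\alpha$. A sender with feedback can hold all such paths in reserve and try to reach that situation.

**Theorem II.** Consider the model of Section II, with at least one useful type and at least one critical type. Then $P^0\asymp L^{-1/2}e^{-U}$ still holds, whereas
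$$e^{-U-CL^{1/3}}\le P^{\rm fb}\le e^{-U-cL^{1/3}}.$$

The proof is in Appendix F. The policy first uses all but $\Theta(L^{2/3})$ of the useful paths in a single round. It then uses the others one at a time, and finally divides the rest of the block equally among the paths of a critical type.

## V. Conclusion

In the continuous model with fixed path types, at least one of them useful, feedback does not improve the loss exponent but can improve the loss probability by an unbounded factor. Without critical types, this factor has order $L^{(\kappa-1)/2}$, and the power depends on only two of the types. With a critical type, the factor is $\exp(\Theta(L^{1/3}))$. We have not determined the constant multiplying $L^{1/3}$, and the analysis does not cover integer packet counts or bandwidth limits.

## Appendix A: Proof of Lemma I

We drop the index $i$ and the argument $a$. Put $\theta=st$, $c_1=p^2e^{-M}/2$ and $\beta_0=\min\{c_1,1/M\}$.

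Suppose first that $\theta>M$. Let $h_0=(1-b)M=2\log(1/p)$. If $x=1$, the argument of $V$ is at most $a-h_0/s$. By monotonicity, the expectation is at least
$$p\,e^{-f+h_0-\beta h_0^2/2}\ge p\,e^{-f+h_0/2}=e^{-f},$$
which suffices.

Now let $\theta\le M$. Write $\mathbb E_\theta$ for expectation under the tilted law, and put $\psi(\theta)=\theta^2\mathbb E_\theta(x-a)^2$. The hypothesis with $h=\theta(a-x)$, followed by Jensen's inequality under $\mathbb E_\theta$, gives
$$\log\mathbb E\,V\big(a+t(a-x)\big)\ge-f+\Lambda(\theta)-\theta a-\tfrac12\beta\psi(\theta). \tag{7}$$

Let $\Delta=|\theta-l|$. The point $l\le M$ minimizes $\Lambda(\theta)-\theta a$ over $\theta\ge0$. So (4) gives
$$\Lambda(\theta)-\theta a\ge-u+c_1\Delta^2.$$
The function $\theta\mapsto\mathbb E_\theta(x-a)^2$ takes values in $[0,1]$ and is $1$-Lipschitz. Also $\psi(l)=l^2v$, including when $l=0$. Therefore
$$\psi(\theta)\le l^2v+(M+2)l\Delta+\Delta^2.$$
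Since $\beta\le c_1$, the right side of (7) is at least
$$-f-u-\tfrac12\beta l^2v+\tfrac12\big(c_1\Delta^2-(M+2)\beta l\Delta\big).$$
The last bracket is at least $-C\beta^2l^2$. ∎

## Appendix B: Proof of Lemma II

**Sketch of the proof:** We add to $U_S$ a penalty of size $O(n^{1/3})$ whose slope is large near each $\pi_j$. This keeps the parameter $\beta$ of Lemma I small.

**Proof:** Put $y=n^{-1/3}$ and
$$d(a)=y+\min_j|a-\pi_j|,\qquad H(a)=\int_{-\infty}^ad(\xi)^{-2}\,d\xi\le\frac{2J}{y}.$$
For a set $S$ as in the lemma, with $n_j$ paths of type $j$, and for $a<b$, define
$$F_S(a)=U_S(a)+H(a)+\frac{D}{y(b-a)}+D'\sum_{j:\pi_j<b}\ \sum_{m=1}^{n_j}g(m),$$
where
$$g(m)=\min\{m^{-1/2},\,nm^{-2}\}+y^{1/2}m^{-1/2}.$$
The constants $D\ge2M$ and $D'$ are chosen below. Splitting the sum at $m=n^{2/3}$ shows that $\sum_{m\le n}g(m)\le Cn^{1/3}$. Hence it suffices to prove $V_S\ge e^{-F_S}$ on $(-\infty,b)$.

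We use induction on $|S|$, keeping $n$ fixed. For $a<0$, we have $V_S=1$. For $0\le a<b$, the first option in (3) is at least $p\ge e^{-D}\ge e^{-F_S(a)}$. This also settles $|S|=1$.

For the second option, fix $a\in[0,b)$ and $i\in S$. Put $S'=S\setminus i$, $d=d(a)$ and
$$s=F_{S'}'(a)=U_{S'}'(a)+d^{-2}+\frac{D}{y(b-a)^2}.$$
Then $s\ge D$ and $M/s\le\frac12\min\{y,b-a\}$. On the window $|\xi-a|\le M/s$, the function $F_{S'}'$ is Lipschitz. We bound the three parts of its derivative there.

*The term $H$.* Since $d(\xi)\ge d/2$, we have $H''\le16d^{-3}\le16\min\{n,s^{3/2}\}$.

*The term $U_{S'}$.* We have $U_{S'}''\le C\nu$, where $\nu\le n$ counts the paths of $S'$ with mean below $a+M/s$. If $d\le2y$, then $\nu\le y^{-3}\le8d^{-3}\le8s^{3/2}$. If $d>2y$, every mean is at distance more than $d/2$ from $a$. Each counted path $k$ then has mean below $a-d/2$, so $l_k(a)\ge2d$ by (4). Hence $\nu\le s/(2d)\le s^{3/2}$.

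*The term with a pole at $b$.* Its second derivative is at most $16D/(y(b-a)^3)\le16y^{1/2}s^{3/2}$.

By Taylor's theorem and the induction hypothesis, $V_{S'}$ satisfies the hypothesis of Lemma I with $f=F_{S'}(a)$ and
$$\beta=C\big(\min\{s^{-1/2},\,ns^{-2}\}+y^{1/2}s^{-1/2}\big).$$
This $C$ does not depend on $D$, so we can choose $D$ large enough that $\beta\le\beta_0$.

If $l_i(a)=0$, Lemma I completes the step at once. Otherwise $\pi_i<b$. Let $m$ be the number of paths in $S$ of the same type as $i$. Then
$$s\ge(m-1)l_i(a)+D\ge m\,l_i(a).$$
Since $l_i(a)\le M$, this gives $\beta l_i(a)^2\le Cg(m)$. For $D'$ large, Lemma I bounds the second option below by
$$\exp\big(-F_{S'}(a)-u_i(a)-D'g(m)\big)=e^{-F_S(a)}.\qquad∎$$

For Remark I, fix $b\in(\alpha,1)$ and repeat the induction with
$$F_S(a)=U_S(a)+\frac{DL^{2/3}}{b-a}+D'|S|L^{-1/3}.$$
Now $s\ge DL^{2/3}$ and $U_{S'}''\le CL$. We may therefore take $\beta=CL^{-1/3}/D$, and the term $D'L^{-1/3}$ covers each step. The constants depend only on $p$ and $b$.

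## Appendix C: Proof of Lemma III

**Sketch of the proof:** With $n$ useful paths left, we compare the negative logarithm of the loss probability with $U_S(a)+\Gamma_n\pm D\sqrt n(a-\alpha)^2$. Away from $\alpha$, the quadratic term makes crude bounds sufficient. Near $\alpha$, its increments absorb the dependence of the one-step gain on $a$.

**Proof:** Choose $\delta>0$ so that $[\alpha-3\delta,\alpha+3\delta]$ lies in $(0,1)$ and contains no $\pi_j$. Let $I=[\alpha-2\delta,\alpha+2\delta]$ and $z=a-\alpha$. If $S$ contains $n$ useful paths, Lemma II with $b=\alpha+3\delta$ gives
$$V_S(a)\ge\exp\big(-U_S(a)-C_0\max\{n,1\}^{1/3}\big),\qquad a\in I. \tag{8}$$

The $k$th term of $\Gamma_n$ is $O(1/k)$. We can therefore fix $D\ge C_0/\delta^2$ such that $\Gamma_n(\omega)\le D\delta^2\sqrt n$ for all $n$ and $\omega$. Define
$$\Phi_S^\pm(a)=U_S(a)\pm D\sqrt n\,z^2,\qquad \beta_S=\frac{U_S''(\alpha)}{U_S'(\alpha)^2}.$$
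For $n\ge n_*$, with $n_*$ large, the first two derivatives of $\Phi_S^\pm$ lie between $cn$ and $Cn$ on $I$. The third derivative is $O(n)$. Thus, for $a,\xi\in I$,
$$\frac{(\Phi_S^\pm)''(\xi)}{(\Phi_S^\pm)'(a)^2}=\beta_S+O\Big(\frac{|z|+|\xi-a|}{n}+n^{-3/2}\Big). \tag{9}$$
Removing $m\le n/2$ useful paths changes $\beta_S$ by $O(m/n^2)$.

Finally, $\sqrt n-\sqrt{n-m}\ge m/(2\sqrt n)$. By the inequality of arithmetic and geometric means, for each $C$ there is $C'$ such that
$$C\,\frac{m|z|}{n}\le D\big(\sqrt n-\sqrt{n-m}\big)z^2+C'mn^{-3/2}. \tag{10}$$

### 1) The lower bound

Let $\sigma$ be an initial segment of an order in $\mathcal O$. Suppose that its unused set $S$ contains $n$ useful paths. Define $V_\sigma$ by (3), allowing only those next paths $i$ for which $\sigma i$ is again such a segment. Then $V_\sigma$ is nonincreasing and $V_\sigma\ge V_S$. By backward induction, it bounds from below the conditional loss probability of every allowed policy.

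Let $\Gamma_\sigma$ be the maximum of $\Gamma_n(\omega)$ over the orders $\omega\in\mathcal O$ that extend $\sigma$. We prove by induction on $|S|$ that
$$V_\sigma(a)\ge\exp\big(-\Phi_S^+(a)-\Gamma_\sigma-e_n\big),\qquad a\in I, \tag{11}$$
where $e_n=D_1+D_2\sum_{k\le n}k^{-3/2}$.

For $D_1$ large, (8) implies (11) whenever $n\le n_*$ or $|z|\ge\delta$. Taking $D_1\ge\log(1/p)$ also handles the first option in (3).

In the remaining case, let $i$ be an allowed next path. Put $S'=S\setminus i$ and $s=(\Phi_{S'}^+)'(a)\asymp n$. For $n_*$ large, the window $|\xi-a|\le M/s$ lies in $I$. By (9) and the induction hypothesis, Lemma I applies to $V_{\sigma i}$ with
$$\beta=\beta_S+O(|z|/n+n^{-3/2})=O(1/n).$$

If $i$ is useless, then $u_i(a)=l_i(a)=0$ and $\Gamma_\sigma\ge\Gamma_{\sigma i}$, so the required bound follows.

If $i$ is useful, the last term in Lemma I equals
$$\tfrac12\lambda_ir_i\beta_S+O(|z|/n+n^{-3/2}).$$
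By (5), the main term is at most $\Gamma_\sigma-\Gamma_{\sigma i}$. By (10) with $m=1$, the error is at most $D(\sqrt n-\sqrt{n-1})z^2+e_n-e_{n-1}$, provided that $D_2$ is large. This proves (11).

The sequence $e_n$ is bounded. Part 1 follows by taking $\sigma$ empty and $a=\alpha$.

### 2) The upper bound

Let $S_n$ consist of the last $n$ useful paths of $\omega$. Step 4 of the algorithm uses the set $G=S_n\setminus S_{n-m}$, with
$$t_i=l_i(a)/U_{S_{n-m}}'(a).$$
We choose $\epsilon_0$ small and $n_*$ large, so that $m\le n/2$ and $|a'-a|\le Cm/n\le\delta$. The residual overhead then stays in $I$.

Let $P_n(a)$ be the loss probability of the algorithm from the state $(S_n,a)$. We prove by induction that
$$P_n(a)\le\exp\big(-\Phi_{S_n}^-(a)-\Gamma_n+e_n\big),\qquad a\in I, \tag{12}$$
where now $e_n=D_1+D_2\sum_{k\le n}(k^{-3/2}+\epsilon/k)$.

If the algorithm stops at step 3, Markov's inequality gives
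$$P_n(a)\le\mathbb E\exp\Big(\sum_{i\in S_n}l_i(a)(x_i-a)\Big)=e^{-U_{S_n}(a)}.$$
This implies (12), by the choice of $D$ if $|z|\ge\delta$, and for $D_1$ large if $n\le2n_*$.

Otherwise write $\Phi=\Phi_{S_{n-m}}^-$ and $s=\Phi'(a)$. Put
$$\theta_i=st_i=l_i(a)+O(|z|/\sqrt n),\qquad h=\sum_{i\in G}\theta_i(a-x_i).$$
Then $a'=a+h/s$ and $\Phi(a')=\Phi(a)+h+\Delta$, where $0\le\Delta\le Ch^2/n$. Let $\tilde{\mathbb E}$ denote expectation with each $x_i$ independently tilted by $\theta_i$. Since $l_i(a)$ is a stationary point of $\Lambda_i(\theta)-\theta a$,
$$\mathbb Ee^{-\Phi(a')}=\exp\big(-\Phi(a)-U_G(a)+O(mz^2/n)\big)\,\tilde{\mathbb E}e^{-\Delta}. \tag{13}$$

Under the tilted law, $h$ has mean $O(m/\sqrt n)=O(\sqrt m)$ and variance $\sum_G\lambda_ir_i+O(m|z|)$. Its summands are bounded and independent, so $\tilde{\mathbb E}h^4=O(m^2)$ and $\tilde{\mathbb E}|h|^3=O(m^{3/2})$. From (9) we obtain
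$$\tilde{\mathbb E}\Delta\ge\tfrac12\beta_{S_{n-m}}\sum_{i\in G}\lambda_ir_i-Cm\big(|z|/n+n^{-3/2}\big),\qquad \tilde{\mathbb E}\Delta^2\le Cm^2/n^2 .$$
The main term here equals $\Gamma_n-\Gamma_{n-m}+O(m^2/n^2)$. Using $e^{-\Delta}\le1-\Delta+\Delta^2/2$ in (13), we get
$$\log\mathbb Ee^{-\Phi(a')}\le-\Phi(a)-U_G(a)-(\Gamma_n-\Gamma_{n-m})+C\Big(\frac{m|z|}{n}+\frac{m}{n^{3/2}}+\frac{m^2}{n^2}\Big).$$

Now $m^2/n^2\le m(n^{-2}+\epsilon/n)$. By (10), for $D_2$ large the error term is at most
$$D(\sqrt n-\sqrt{n-m})z^2+e_n-e_{n-m}.$$
Since $P_n(a)=\mathbb EP_{n-m}(a')$, this proves (12). Part 2 follows at $a=\alpha$, because $e_n\le C+C\epsilon\log L$. ∎

## Appendix D: Proof of Lemma IV

Let $n\asymp L$ be the number of useful paths, and put $A_0=0$. Set $r(\tau)=r_k$ for $A_{k-1}<\tau\le A_k$, and define
$$B(\tau)=\int_0^\tau\frac{d\xi}{r(\xi)},\qquad w(\tau)=\frac{B(\tau)}{\tau}\in[1/r_+,1/r_-].$$
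Then $B(A_k)=B_k$ and $A_k\asymp k$. For $k\ge2$, the function $B(\tau)/\tau^2$ varies by $O(k^{-2})$ on $[A_{k-1},A_k]$. Hence, uniformly in $\omega$,
$$2\Gamma(\omega)=\int_{A_1}^{A_n}r\,w\,\frac{d\tau}{\tau}+O(1). \tag{14}$$

*Upper bound.* We have $(r_+-r)(r-r_-)\ge0$, and $1/r=w+\tau w'$ almost everywhere. Therefore
$$r\le r_++r_--r_+r_-(w+\tau w'),$$
with equality when $r\in\{r_-,r_+\}$. The integral of $ww'$ is bounded, so (14) gives
$$2\Gamma(\omega)\le\int_{A_1}^{A_n}w\,(r_++r_--r_+r_-w)\,\frac{d\tau}{\tau}+O(1).$$
The quadratic in $w$ has maximum value $\kappa$, attained at $w_*=\frac12(1/r_++1/r_-)$. Thus $2\Gamma(\omega)\le\kappa\log L+O(1)$.

*An order attaining the bound.* If $r_+=r_-$, then $rw=1$ and every order works. Otherwise take two types with the values $r_+$ and $r_-$. Build the order backwards, each time adding a path of whichever of these types has the smaller total of $\lambda_i$ so far. This can be continued for at least $cL$ steps, during which the two totals differ by $O(1)$. Place the other paths arbitrarily.

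On the range $\tau\le c'L$, we then have $r\in\{r_-,r_+\}$ and $w=w_*+O(1/\tau)$. This range alone contributes $\kappa\log L+O(1)$ to (14).

*Few runs.* On a run that begins at $\tau_0$ and has the constant value $r$,
$$rw=1+\frac{rB(\tau_0)-\tau_0}{\tau}\le1+\frac{r_+}{r_-}\cdot\frac{\tau_0}{\tau}.$$
The second term contributes at most $r_+/r_-$ to (14). Summing over the runs gives $2\Gamma(\omega)\le\log L+CQ$. ∎

## Appendix E: Proof of Theorem I

Apply Lemma III with $\mathcal O$ equal to the set of all orders. Together with Lemma IV, it gives $P^{\rm fb}\ge cL^{-\kappa/2}e^{-U}$.

Run the algorithm with the order of Appendix D. The choice $\epsilon=1/\log L$ gives the matching upper bound and part 1. A sufficiently small constant $\epsilon$ gives part 2.

Next consider a policy with at most $R$ rounds. Carry it out one path at a time, sorting the paths of each round by type. List any unused paths at the end, also sorted by type. The resulting order always has at most $(R+1)J$ runs. Let $\mathcal O$ be the set of such orders. Lemmas III and IV then give part 3. The case $R=1$ gives $P^0\ge cL^{-1/2}e^{-U}$.

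The upper bound on $P^0$ is the standard argument of [10]. Give the useful paths shares proportional to $\lambda_i$, and put $Y=\sum_i\lambda_i(x_i-\alpha)$. Tilting each $x_i$ by $\lambda_i$ gives
$$\mathbb P\{Y>0\}=e^{-U}\,\tilde{\mathbb E}\big[e^{-Y}\mathbf 1\{Y>0\}\big].$$
Under the tilted law, $Y$ is a sum of independent, uniformly bounded variables with total variance of order $L$. By the Berry–Esseen theorem [15], it falls in any given unit interval with probability $O(L^{-1/2})$. Summing over the intervals $(k,k+1]$, $k\ge0$, gives $P^0\le CL^{-1/2}e^{-U}$. ∎

## Appendix F: Proof of Theorem II

The lower bound on $P^{\rm fb}$ is Lemma II with $n=L$ and $b'=\alpha$. It remains to estimate $P^0$ and to construct a policy.

### 1) Fixed allocations

The upper bound of Appendix E is unchanged. For the lower bound, write $\sum_i\rho_i(x_i-\alpha)=Y_1+Y_2$, where $Y_1$ collects the critical paths.

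If some noncritical share is positive, Theorem I applied to the noncritical paths gives $\mathbb P\{Y_2>0\}\ge cL^{-1/2}e^{-U}$.

If some critical share is positive, then $Y_1$ has mean zero, positive variance, and $\mathbb EY_1^4\le C(\mathbb EY_1^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$c\sqrt{\mathbb EY_1^2}\le\tfrac12\mathbb E|Y_1|=\mathbb E(Y_1)_+\le\sqrt{\mathbb EY_1^2\cdot\mathbb P\{Y_1>0\}}.$$
Thus $\mathbb P\{Y_1>0\}\ge c$.

The two sums are independent. At least one contains a positive share, and a sum without one is zero. Hence $P^0\ge cL^{-1/2}e^{-U}$.

### 2) The feedback policy

Fix a critical type, with $L_c\asymp L$ paths. Fix also a useful type $j$, and let $u,\lambda,v$ be the values of $u_j,l_j,v_j$ at $\alpha$. Put
$$m=\Big\lfloor\Big(\frac{\lambda^2vL_c^2}{2(\lambda+5)^2}\Big)^{1/3}\Big\rfloor\asymp L^{2/3},\qquad y=\frac{m}{8L_c}.$$
Reserve the $L_c$ critical paths and $m$ paths of type $j$. Write $z=a-\alpha$ and $\zeta=z+y$. For $0\le k\le m$ and $a\in\mathbb R$, define
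$$F_k(a)=k(u+\lambda z)+L_c\Big(1-\frac{k}{2m}\Big)\zeta_+^2+(k+1)\Big(\zeta-\frac y2\Big)-2L_cy^2-2 .$$
Each $F_k$ is convex and continuously differentiable, with $F_k'\ge1$.

We show by induction that, with $k$ reserved useful paths and the critical paths left, some policy has loss probability at most $e^{-F_k(a)}$ for every $a$.

*The case $k=0$.* Divide the unsent share equally among the critical paths. For $a\ge1$ no irrecoverable loss is possible. For $a<1$ we use Hoeffding's inequality [16]: an average of $L_c$ independent $[0,1]$-valued variables exceeds its mean by more than $z$ with probability at most $e^{-2L_cz_+^2}$. Since $\zeta_+^2\le2z_+^2+2y^2$ and $\zeta-y/2\le2$, we have $F_0(a)\le2L_cz_+^2$, as required.

*The induction step.* Put $s=F_{k-1}'(a)$ and use $t=\lambda/s$ in (2). By convexity,
$$F_{k-1}(a')=F_{k-1}(a)+\lambda(a-x)+\Delta,\qquad\Delta\ge0.$$
Tilting $x$ by $\lambda$ gives
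$$\mathbb Ee^{-F_{k-1}(a')}=e^{-F_{k-1}(a)-u-\lambda z}\,\tilde{\mathbb E}e^{-\Delta}.$$
It therefore suffices to prove
$$-\log\tilde{\mathbb E}e^{-\Delta}\ \ge\ \zeta-\frac y2-\frac{L_c}{2m}\zeta_+^2. \tag{15}$$

The left side is nonnegative. The right side is at most $m/(2L_c)$, and it can be positive only if $y/2<\zeta<2m/L_c$. Assume that $\zeta$ lies in this range. Then $a\in(0,1)$ for large $L$, and
$$s=(k-1)\lambda+2L_c\Big(1-\frac{k-1}{2m}\Big)\zeta+k\in\Big[\frac m{16},\ (\lambda+5)m\Big].$$

Since $m^2/L_c\to\infty$, we have $|a'-a|\le16\lambda/m\le y/2$. Both $a$ and $a'$ thus lie in the region where $F_{k-1}$ is quadratic, and
$$\Delta=L_c\Big(1-\frac{k-1}{2m}\Big)\frac{\lambda^2(a-x)^2}{s^2}\le\frac{256\lambda^2L_c}{m^2}\le1.$$
We have $e^{-\Delta}\le1-\Delta/2$ on $[0,1]$, and $\tilde{\mathbb E}(a-x)^2\ge v$. Hence
$$-\log\tilde{\mathbb E}e^{-\Delta}\ge\frac{L_c\lambda^2v}{4(\lambda+5)^2m^2}\ge\frac{m}{2L_c},$$
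where the last step is the definition of $m$. This proves (15) and completes the induction.

*The first round.* Starting from $a=\alpha$, use all the unreserved useful paths together, with $t_i=\lambda_i/F_m'(\alpha)$. By convexity,
$$F_m(a')\ge F_m(\alpha)+\sum_i\lambda_i(\alpha-x_i).$$
The loss probability of the whole policy is therefore at most
$$\mathbb Ee^{-F_m(a')}\le\exp\big(-F_m(\alpha)-(U-mu)\big).$$
Finally,
$$F_m(\alpha)-mu\ge\frac{my}{2}-2L_cy^2-2=\frac{m^2}{32L_c}-2\ge cL^{1/3}.$$
Thus $P^{\rm fb}\le e^{-U-cL^{1/3}}$. ∎
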